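# A TIGHT LOWER BOUND FOR COMPLETING A STRIP-PACKING

Claude

*Autonomous unpublished manuscript*

Strip-packing has an asymptotic fully polynomial approximation scheme. We show that if some rectangles are already fixed in the strip and count toward its height, then the best asymptotic ratio attainable in polynomial time is exactly 2, unless $P=NP$. In the worst case, no efficient algorithm does better than ignoring the gaps. The proof also covers cutting a list of rectangles, each at most once, from a sheet with defects: unless $P=NP$, the maximum area cannot be approximated within any constant factor.

## 1. Introduction.

**1.1. Results.** Kenyon and Rémila (2000) pack any list $L$ of rectangles with sides at most 1 into a strip of width 1 and height $(1+\varepsilon)\mathrm{Opt}(L)+O(1/\varepsilon^2)$, in time polynomial in $|L|$ and $1/\varepsilon$. They remark that a packing with many irregular gaps cannot in general be completed well by small rectangles, and they design their algorithm to avoid such gaps. We ask how much of their theorem survives when the gaps are imposed.

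In the *completion problem*, a set $F$ of rectangles is already positioned in the strip. These may be flaws in the material or, in scheduling terms, tasks booked in advance. The rectangles of $L$, called *pieces*, must be added without overlap. Rotations are forbidden unless stated otherwise.

DEFINITION 1. The height of a completion is the highest point of any rectangle of $F$ or $L$. Its minimum is $\mathrm{Opt}(F,L)$. The asymptotic ratio of an algorithm $A$ is the limit superior of $A(F,L)/\mathrm{Opt}(F,L)$ as $\mathrm{Opt}(F,L)\to\infty$.

Running the Kenyon–Rémila algorithm above $F$ gives ratio 2. This turns out to be optimal, even when all rectangles are small and the strip is almost empty.

THEOREM 1. *Fix $\varepsilon>0$ and a positive integer $H_0$. Consider inputs in which all sides are at most $\varepsilon$, and $F$ has height $H\ge H_0$ and area at most $\varepsilon H$. It is NP-hard to distinguish between*
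$$\mathrm{Opt}(F,L)=H\qquad\text{and}\qquad \mathrm{Opt}(F,L)\ge(2-\varepsilon)H,$$
*whether or not rotations of 90 degrees are allowed. Unless $P=NP$, the best asymptotic ratio of a polynomial-time algorithm for the completion problem is exactly 2.*

Behind this lies a result on the *defective sheet problem*. Here we are given a rectangular sheet made of unit squares, some of them defective, and a list of pieces with integer sides. We must place pieces of maximum total area, each at most once, avoiding one another and the defects. All numbers are written in unary.

THEOREM 2. *For every fixed $\varepsilon>0$, it is NP-hard to distinguish between the following cases:*

(i) *all the pieces can be obtained by guillotine cuts, and they cover at least a fraction $1-\varepsilon$ of the sheet;*

(ii) *every placement, guillotine or not, contains at most a fraction $\varepsilon$ of the pieces, both by number and by area.*

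*Moreover, there is a constant $\gamma>0$ such that no polynomial-time algorithm has ratio $\gamma\log\log n/\log\log\log n$ on inputs of size $n$, unless $NP\subseteq DTIME(N^{O(\log N)})$.*

Five stages of guillotine cuts suffice for the Kenyon–Rémila scheme. With defects, the difficulty grows polynomially with the number of stages. A *0-stage pattern* in a rectangle consists of at most one piece, avoiding the defects (so trimming is free). An *$s$-stage pattern* divides the rectangle by parallel cuts into bands, each holding an $(s-1)$-stage pattern.

THEOREM 3. *For fixed $s$, the best $s$-stage pattern for the defective sheet problem, with unary input, can be approximated within $(s+1)^2$ in polynomial time. For $s>20$, it cannot be approximated within $s/20$ unless $P=NP$.*

Exact and heuristic methods for defective sheets have been studied since Hahn (1968); see Afsharian et al. (2014) and Martin et al. (2022). Without defects, maximizing the packed area has an approximation scheme (Bansal et al. 2009). Since defects can divide the material into bins, the closest earlier lower bounds that we know of are those for two-dimensional bin-packing. That problem has no asymptotic approximation scheme unless $P=NP$ (Bansal et al. 2006), and the explicit constants of Chlebík and Chlebíková (2009) are below 1.001.

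For tasks that each use one processor, completion is known as scheduling with fixed jobs. Its best *absolute* ratio is $3/2$ unless $P=NP$ (Scharbrodt et al. 1999, Diedrich et al. 2012). If reservations do not count toward the makespan, a very long reservation rules out any bounded ratio (Eyraud-Dubois et al. 2007). Definition 1 excludes that effect.

**1.2. Methods.** We start from a game in which the player tries to reach as many outcomes as possible. It is NP-hard to tell whether all outcomes can be reached, or almost none. One round uses a set system in the style of Lund and Yannakakis (1994) and Feige (1998), turned into an allocation problem as in Khot et al. (2008). Amplifying the gap by composing rounds along a tree is the idea of Halperin and Krauthgamer (2003).

The main task is to make a packing play this game while filling almost all of the sheet. We superimpose many grids, whose cells have the same area but different shapes. Small defects force each piece into a few designated cells. For this we trade width against height, as in Bansal et al. (2006). A packing then amounts to a rule for reading a word from its two ends.

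Such a rule can cheat, by reading letters that belong to later rounds before it commits to a move. We prevent this by storing the later rounds at an address equal to the sum of two letters, one on each side. A rule cannot usefully read both letters without committing to its move, and a rule that looks ahead without the address almost always looks in the wrong place.

## 2. The construction.

**2.1. Definitions.** Two rectangles *overlap* if their interiors meet. Consider words $z=z_1\cdots z_K$, where position $j$ has an ordered alphabet of size $B_j\ge2$. There are $M=B_1\cdots B_K$ words. A *board* is a rectangle of width $w_K$ and height $h_0$. For $0\le r\le K$, let
$$w_r=\frac{w_K}{B_{r+1}\cdots B_K},\qquad h_r=\frac{h_0}{B_1\cdots B_r}.$$
The *cells of class $r$* are the $M$ rectangles of the $w_r\times h_r$ grid on the board.

We address cells by words. Cut the board into $B_1$ equal horizontal bands and keep band $z_1$, then continue in the same way with $z_2,\dots,z_r$. Next cut into $B_K$ equal vertical bands and keep band $z_K$, then continue with $z_{K-1},\dots,z_{r+1}$. The result is the cell $(r,z)$. Horizontal steps commute with vertical steps.

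A *reader* is a deterministic rule for reading a whole word. At each step, depending on the letters seen so far, it reads either the first unread position (*from the left*) or the last one (*from the right*). It declares a side even when only one position remains. If it reads $\rho(z)$ letters of $z$ from the left, then its cells are the $M$ cells $(\rho(z),z)$.

The next lemma extends the familiar fact that a dyadic tiling has a fault line (see Janson et al. 2002).

LEMMA 1. *The cells of a reader tile the board. Every family of nonoverlapping cells of a board is contained in the set of cells of some reader.*

PROOF. View a step from the left as cutting the current rectangle into horizontal bands, one for each letter, and a step from the right as cutting it into vertical bands. This proves the first statement.

For the second, we build the reader step by step. When the unread positions are $a+1,\dots,b$, the current rectangle has size $w_b\times h_a$. We maintain that every member of the family overlapping it lies inside it and has class in $[a,b]$.

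Suppose $a<b$. Inside the current rectangle, a cell of class $a$ spans the whole height and a cell of class $b$ spans the whole width. Two such cells overlap, so one of these classes is absent. If class $a$ is absent, read from the left; each member lies within one of the resulting bands. Otherwise read from the right. When $a=b$, the current rectangle is a cell of the reader and is the only possible member. □

**2.2. From label cover to a covering game.** A *label cover* instance is a bipartite graph with sides $U,U'$ and a map $\pi_f:\mathbb Z_k\to\mathbb Z_k$ for each edge $f$, where $k\ge2$. A labeling $\ell:U\cup U'\to\mathbb Z_k$ *satisfies* $f=(u,u')$ if $\pi_f(\ell(u))=\ell(u')$.

THEOREM 4 (ARORA ET AL. 1998, RAZ 1998; SEE FEIGE 1998 FOR REGULARITY). *Given $0<\delta\le1/2$ and a Boolean formula of size $N$, one can construct in time $N^{O(\log(1/\delta))}$ a label cover instance with $k\le\delta^{-O(1)}$, in which vertices on the same side have the same degree. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\delta$ of them.*

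We may assume that both sides have the same size $\nu$ and the same degree $\Delta$. To arrange this, replace each vertex by as many clones as its degree, and join all clones of adjacent vertices. Choosing a random clone of each vertex shows that the optimum is unchanged.

Fix an integer $D\ge7$, and set $T=3D^2$ and $\delta=T^{-3}$. Define sets of *sources* and of *elements* by
$$V=(U\cup U')\times\mathbb Z_k,\qquad E=\{(f,S): f\text{ an edge},\ S\subseteq\mathbb Z_k\}.$$
A source that is given a *color* $c\in\mathbb Z_k$ covers elements as follows:

- if $u\in U$, then $(u,i)$ covers the $(f,S)$ with $u\in f$ and $\pi_f(i+c)\in S$;
- if $u'\in U'$, then $(u',i)$ covers the $(f,S)$ with $u'\in f$ and $i+c\notin S$.

In both cases it covers $\Delta2^{k-1}$ elements. Let $P$ be a set of that many *ports*, and list the elements covered by $v$ with color $c$ as $\varphi(v,c,p)$, $p\in P$. Note that
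$$|V||P|=k\nu\Delta2^k=k|E|. \tag{1}$$

In round $t$ of the *covering game*, a source $v_t$ is presented, the player answers with a color $c_t$, and then a port $p_t$ is presented. A *strategy* is any rule giving $c_t$ as a function of $v_1,p_1,\dots,v_{t-1},p_{t-1},v_t$. The game has $D$ rounds. The sequence $(v_1,p_1,\dots,v_D,p_D)$ is a *play*, and its *outcome* is
$$\omega=\big(c_t,\varphi(v_t,c_t,p_t)\big)_{1\le t\le D}\in(\mathbb Z_k\times E)^D. \tag{2}$$
A strategy *reaches* $\omega$ if some play has outcome $\omega$ under that strategy.

LEMMA 2. *If the formula is satisfiable, there is a map $\sigma:V\to\mathbb Z_k$ such that, under the strategy $c_t=\sigma(v_t)$, each outcome comes from exactly one play.*

PROOF. Let $\ell$ satisfy all edges, and put $\sigma(x,i)=\ell(x)-i$. For each color $c$ and vertex $x$, exactly one source $(x,i)$ gets color $c$, and it has $i+c=\ell(x)$. For $f=(u,u')$, exactly one of the conditions $\pi_f(\ell(u))\in S$ and $\ell(u')\notin S$ holds. Thus $(v,p)\mapsto(\sigma(v),\varphi(v,\sigma(v),p))$ is a bijection onto $\mathbb Z_k\times E$. Apply it in each round. □

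**2.3. From the covering game to named cells.** Let $R=D^2$. We arrange the positions of a word into nested intervals.

- The whole word is a *block* of level 1.
- For $t\le D$, a block of level $t$ consists of $k$ consecutive *cabinets* of level $t$, one for each color. A block of level $D+1$ is empty.
- A cabinet consists of a *left key* position, then $R$ *drawers* indexed by $\mathbb Z_R$, then a *right key* position.
- A drawer of level $t$ consists of a *data* position followed by a block of level $t+1$.

Keys have alphabet $\mathbb Z_R$. Data positions have alphabet $P\times V$ at levels below $D$, and alphabet $P$ at level $D$. This defines $K$ and $B_1,\dots,B_K$. In a given word, the *open drawer* of a cabinet is the one indexed by the sum of its two keys.

A word $z$ and colors $c=(c_1,\dots,c_D)$ determine a *route*
$$C_1\supset I_1\supset C_2\supset I_2\supset\cdots\supset C_D\supset I_D.$$
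Here $C_t$ is the cabinet of color $c_t$ in the current block, and $I_t$ is its open drawer. Let $j_t$ be the data position of $I_t$. The route depends on $z$ only through its keys.

For an outcome $\omega$ with colors $c$, let $\mathrm{name}(\omega,z)$ be the pair consisting of $\omega$ and the word $z$ with its letters at $j_1,\dots,j_D$ replaced by blanks. We call $j_D$ the *class* of this name. Each name comes from exactly $|P|^D|V|^{D-1}$ pairs $(\omega,z)$. Hence a uniformly random pair gives a uniformly random name, and by (1) the number of names is
$$\frac{(k|E|)^DM}{|P|^D|V|^{D-1}}=|V|M. \tag{3}$$

Take one board for each source. The cell $(r,z)$ on board $v_1$ is *valid* if $r=j_D$ for the route determined by $z$ and some colors $c$. These colors are unique, since they are the colors of the cabinets containing position $r$. Write the letters of $z$ at $j_1,\dots,j_D$ as
$$(p_1,v_2),\ (p_2,v_3),\ \dots,\ (p_{D-1},v_D),\ p_D.$$
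Together with $v_1$, they form a play. This play and the colors $c$ give an outcome $\omega$ by (2). The valid cell receives $\mathrm{name}(\omega,z)$, which has the same class as the cell.

LEMMA 3. *If the formula is satisfiable, the $|V|$ boards can be tiled by valid cells so that each name occurs exactly once. Each board needs at most $2D+2$ stages of cuts.*

PROOF. On board $v_1$, use the following reader. At level $t$ it knows $v_t$, and it selects the cabinet $C_t$ of color $\sigma(v_t)$ in the current block. It reads from the left through the left key of $C_t$, and then from the right through the right key. It now knows $I_t$, and reads from the left through $j_t$. If $t<D$, this reveals $v_{t+1}$. After level $D$ it reads all remaining positions from the right.

All its cells are valid, with $c_t=\sigma(v_t)$. The name of such a cell contains the outcome, which determines the play by Lemma 2. The play determines the board and the blanked letters. So the $|V|M$ cells have distinct names, and by (3) every name occurs.

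Finally, the steps form $2D+2$ runs from alternating sides, and each run is one stage of parallel cuts. □

**2.4. From named cells to defects.** Take any number of copies of this system of $|V|$ boards, each copy with its own private names, and arrange all the boards in a rectangular array. This array is the sheet. For each class $r$, give all invalid cells of class $r$ one common *dummy* name of class $r$.

Number all names, including the dummies, from 1 to $J$ in order of nondecreasing class. Set $\lambda=2DJ$, and fix the dimensions by
$$h_r=\lambda B_{r+1}\cdots B_K,\qquad w_r=2\lambda M\,B_1\cdots B_r.$$
Also put $h_{K+1}=w_{-1}=1$.

The *slot* of a cell named $i$ is obtained by removing its top $i$ rows and its rightmost $J+1-i$ columns of unit squares. It keeps at least a fraction $(1-J/\lambda)^2\ge1-1/D$ of the area of the cell.

A unit square is *defective* if it lies in no slot. The list $L$ has one piece for each name $i$ that is not a dummy. If $i$ has class $r$, the piece has width $w_r-(J+1-i)$ and height $h_r-i$. It therefore fits exactly in the slot of any cell named $i$.

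LEMMA 4. *Suppose piece $i$, possibly rotated by 90 degrees, lies in the sheet and overlaps no defect. Then it is not rotated, and it coincides with the slot of a cell named $i$.*

PROOF. The top row of every board is entirely defective. A rotated piece has height at least $w_0-J>h_0$, so it does not fit.

Let $Q$ be a cell of class $r$ named $j$. We claim:

(a) in each row of $Q$ whose upper side is at a multiple of $h_{r+1}$, the rightmost $J+1-j$ squares are defective;

(b) in each column of $Q$ whose right side is at a multiple of $w_{r-1}$, the top $j$ squares are defective.

A square described in (a) lies in one cell of each class, and it is not in the slot of $Q$. In a cell of higher class, it belongs to the top row. A cell of lower class containing it has its right side on that of $Q$. That cell has a smaller name, and so loses more columns than $Q$. The square is therefore in no slot.

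Likewise, a square described in (b) is not in the slot of $Q$, and in a cell of lower class it belongs to the rightmost column. A cell of higher class containing it has its upper side on that of $Q$, and loses more rows. This proves the claim.

Now let $i$ have class $r$. The height of the piece is at least $h_r-J\ge h_{r+1}+1$, so its vertical range contains a whole row of the kind in (a). Its horizontal range must then lie within that of the slot of a class $r$ cell $Q$ meeting this row. Similarly, its horizontal range contains a whole column of the kind in (b). Its vertical range must then lie within that of the slot of a class $r$ cell $Q'$ meeting this column.

It follows that $Q=Q'$ and that the piece lies in the slot of $Q$. If $Q$ is named $j$, comparing heights gives $i\ge j$, and comparing widths gives $i\le j$. □

We must also pass from disjoint slots to disjoint cells.

LEMMA 5. *If two cells overlap, then so do their slots.*

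PROOF. Let their classes be $r\le r'$. Since the grids are nested in each direction, the cells intersect in a rectangle of size $w_r\times h_{r'}$. Both of its sides exceed $J$, so its lower left square belongs to both slots. □

**2.5. The overall reduction.**

Parameters: integers $D\ge7$ and $H_0\ge1$.

Input: a Boolean formula of size $N$.

(1) Build the label cover instance and the covering game of §2.2.

(2) Build the system of $|V|$ boards with named cells of §2.3.

(3) Arrange $2H_0D^2M$ copies of it in a sheet that is $D$ boards wide and $2H_0DM|V|$ boards high.

(4) Output the defects and the pieces of §2.4.

Since $w_K=2Mh_0$, the height of the sheet is $H_0|V|$ times its width. By (3), the number of pieces equals the area of the sheet divided by the common area of the cells.

The length $K_d$ of a block with $d$ levels satisfies $K_0=0$ and $K_d=k(2+R(1+K_{d-1}))$. Since $k=D^{O(1)}$, we get $K\le(2kR)^D=D^{O(D)}$. Every alphabet has size at most $2^kN^{O(\log D)}$. The reduction takes time polynomial in $M$ and $H_0$. For fixed $H_0$, its running time and its unary output size are therefore at most
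$$N^{D^{O(D)}}. \tag{4}$$

REMARK ON GUILLOTINE CUTS. If the formula is satisfiable, two stages separate the boards and Lemma 3 does the rest. All the pieces are then obtained by a $(2D+4)$-stage pattern.

## 3. The analysis.

Up to and including Corollary 1, we assume that the formula is unsatisfiable. We first bound what a strategy can reach, and then show that readers can do little more. We use the convention $0^0=1$.

LEMMA 6. *Let $\sigma_1,\dots,\sigma_m:V\to\mathbb Z_k$, where $m\ge0$. Let $X(c,e)$ count the triples $(j,v,p)$ with $\sigma_j(v)=c$ and $\varphi(v,c,p)=e$. For $(c,e)$ uniform in $\mathbb Z_k\times E$ and $0\le q\le1$,*
$$\mathbb E[X]=m,\qquad \mathbb E[1-q^X]\le1-\Big(\frac{1+q}2\Big)^{2m}+\frac m{D^2}.$$

PROOF. The equality follows from (1). The inequality is trivial for $m=0$, so let $m\ge1$.

For a vertex $x$, let $A_c(x)$ be the multiset of labels $i+c$ over all pairs $(j,i)$ with $\sigma_j(x,i)=c$. Then $\sum_c|A_c(x)|=mk$. For $f=(u,u')$, put $Y(c,f)=|A_c(u)|+|A_c(u')|$. The mean of $Y$ is $2m$.

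Call $(c,f)$ *matched* if $\pi_f(A_c(u))$ meets $A_c(u')$. Fix $c$, and label each vertex independently by a random member of its multiset, or arbitrarily if the multiset is empty. A matched edge with $Y\le T$ is satisfied with probability at least $T^{-2}$. Such edges therefore form a fraction at most $T^2\delta=1/T$ of all edges. By Markov's inequality,
$$\Pr[(c,f)\text{ is matched}]\le\frac1T+\frac{2m}T\le\frac m{D^2}.$$

Now fix an unmatched pair $(c,f)$, and let $e=(f,S)$ with $S$ uniform. We have
$$X=|\{a\in A_c(u):\pi_f(a)\in S\}|+|\{b\in A_c(u'):b\notin S\}|,$$
counted with multiplicity. The two terms depend on the membership in $S$ of disjoint sets of labels. Hence $X=\sum_b y_b\xi_b$, where the $\xi_b$ are independent fair bits and the $y_b$ are positive integers with sum $Y$. By convexity,
$$\mathbb E_S[q^X]=\prod_b\frac{1+q^{y_b}}2\ge\Big(\frac{1+q}2\Big)^{Y}.$$
Consequently $\mathbb E[1-q^X]\le\mathbb E[1-((1+q)/2)^Y]+m/D^2$. Jensen's inequality finishes the proof. □

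LEMMA 7. *Every strategy reaches at most a fraction $5/D$ of the outcomes.*

PROOF. Let $q_0=0$ and $q_t=((1+q_{t-1})/2)^2$. We show by induction that, in the game with $t$ rounds, any $m$ strategies together reach a fraction at most
$$1-q_t^m+tm/D^2$$
of the outcomes. This holds for $t=0$.

For $t\ge1$, the first moves of the strategies are maps $\sigma_1,\dots,\sigma_m$. Each triple $(j,v,p)$ counted by $X(c,e)$ leaves a strategy for the remaining $t-1$ rounds. An outcome beginning with $(c,e)$ is reached only if one of these $X(c,e)$ strategies reaches the rest of it. The fraction reached is thus at most
$$\mathbb E\big[1-q_{t-1}^X+(t-1)X/D^2\big],$$
and Lemma 6 completes the induction.

The numbers $a_t=1-q_t$ satisfy $a_0=1$ and $a_t=a_{t-1}(1-a_{t-1}/4)$. So $1/a_t\ge1/a_{t-1}+1/4$, and $a_D\le4/D$. Take $t=D$ and $m=1$. □

Now fix an arbitrary reader for each of the $|V|$ boards. A reader *enters* a cabinet at the first step by which it has read the left key from the left and the right key from the right.

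In that case the boundary between positions $\rho(z)$ and $\rho(z)+1$ lies between the two keys. On any word, a reader therefore enters at most one cabinet of each level. If its cell $(\rho(z),z)$ is valid, then $\rho(z)=j_D$, and it enters all the cabinets $C_1,\dots,C_D$ of the route.

Call a valid cell of a reader *honest* if, for every $t$, the reader enters $C_t$ before reading any position of $I_t$. Call it *lucky* otherwise.

LEMMA 8. *A reader has at most $M/D$ lucky cells.*

PROOF. Suppose a valid cell violates the condition at level $t$. Consider the moment just before the reader enters $C_t$.

If the left key was read first, let $a$ be the last position read from the left. Nothing in $C_t$ has been read from the right, so $a$ is at or beyond the start of $I_t$. Also $a\le\rho(z)=j_D$, and $j_D\in I_t$. Hence $a\in I_t$.

If the right key was read first, let $a$ be the last position read from the right. Then $a$ is at or before the end of $I_t$, and $a>j_D$. Again $a\in I_t$.

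In both cases, the drawer opened by the second key contains a position $a$ that was determined before that key was read.

Run the reader on a uniformly random word. The letters read so far determine whether the next step enters a cabinet of level $t$, and if so they determine $a$. Given these letters, the second key is uniform in $\mathbb Z_R$. It opens a drawer containing $a$ with probability at most $1/R$. There is at most one entering step for each level, so the cell is lucky with probability at most $D/R=1/D$. □

LEMMA 9. *The honest cells of the $|V|$ readers carry at most a fraction $5/D$ of the names.*

PROOF. For each word $z$, we define a strategy $\tau_z$ round by round. Suppose the history is $v_1,p_1,\dots,v_t$ and the previous answers were $c_1,\dots,c_{t-1}$. These answers and the keys of $z$ determine $j_1,\dots,j_{t-1}$. Overwrite these positions of $z$ by $(p_1,v_2),\dots,(p_{t-1},v_t)$, and call the result $z^{(t)}$. Run the reader of board $v_1$ on $z^{(t)}$. If it enters a cabinet of level $t$, answer with the color of that cabinet. Otherwise answer 0.

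We claim that if an honest cell carries $\mathrm{name}(\omega,z)$, then $\tau_z$ reaches $\omega$. Let the cell lie on board $v_1$ and have word $z'$. Its colors $c_1,\dots,c_D$ are those of $\omega$, and $z'$ agrees with $z$ outside the positions $j_1,\dots,j_D$ of its route. Present the play of this cell to $\tau_z$.

Assume inductively that the first $t-1$ answers are $c_1,\dots,c_{t-1}$. Then $z^{(t)}$ and $z'$ can differ only at $j_t,\dots,j_D$, all of which lie in $I_t$. On $z'$, the reader enters $C_t$ before reading any position of $I_t$. It must therefore also enter $C_t$ on $z^{(t)}$, and the next answer is $c_t$. The play thus has outcome $\omega$, as claimed.

Choose $\omega$ and $z$ independently and uniformly, so that $\mathrm{name}(\omega,z)$ is a uniform name. For every $z$, Lemma 7 bounds the probability that $\tau_z$ reaches $\omega$ by $5/D$. □

COROLLARY 1. *If the formula is unsatisfiable, every placement in the sheet contains at most a fraction $6/D$ of the pieces, and at most a fraction $7/D$ of their area. This holds even with rotations of 90 degrees.*

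PROOF. By Lemmas 4 and 5, the placed pieces occupy slots of nonoverlapping cells that carry their names. By Lemma 1, on each board these cells belong to a reader. In each copy of the system, lucky cells account for at most a fraction $1/D$ of the $|V|M$ names, and honest cells for at most $5/D$.

Each piece has between $1-1/D$ and 1 times the area of a cell. The fraction of the area is therefore at most $6/(D-1)\le7/D$. □

PROOF OF THEOREM 1. Take a constant $D\ge\max(7,7/\varepsilon)$. Scale the sheet to width 1, put it at the bottom of the strip, and let $F$ be the set of defective squares. The top row of the sheet is defective, so $F$ has height $H=H_0|V|$. All sides are at most $1/D$. The defects avoid the slots of class 0, so their area is at most $H/D$.

If the formula is satisfiable, all pieces fit in the sheet and $\mathrm{Opt}(F,L)=H$.

Suppose it is unsatisfiable. No piece can cross the top row of the sheet, so by Corollary 1 at least a fraction $1-6/D$ of the pieces lie above height $H$. Their area is at least $(1-6/D)(1-1/D)H$. Thus
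$$\mathrm{Opt}(F,L)\ge(2-7/D)H\ge(2-\varepsilon)H.$$
An algorithm with asymptotic ratio below 2 would distinguish the two cases for small $\varepsilon$ and large $H_0$.

For the upper bound, let $\alpha$ be the area of $L$. Then $\alpha\le\mathrm{Opt}(L)\le2\alpha+1$ (Coffman et al. 1980). Run the Kenyon–Rémila algorithm above $F$, with accuracy $1/\lceil(1+\alpha)^{1/3}\rceil$. This takes polynomial time and adds height $\mathrm{Opt}(L)+O((1+\alpha)^{2/3})$. Both $\mathrm{Opt}(L)$ and the height of $F$ are at most $\mathrm{Opt}(F,L)$, so the asymptotic ratio is at most 2. □

PROOF OF THEOREM 2. Take $H_0=1$. For a constant $D\ge\max(7,7/\varepsilon)$, the remark in §2.5 gives (i) and Corollary 1 gives (ii).

For the last statement, let $D=\lfloor\gamma'\log\log N/\log\log\log N\rfloor$, where $\gamma'>0$ is small enough that (4) is at most $N^{\log N}$. Then $\log\log n\le2\log\log N$. For small $\gamma$ and large $N$, the ratio $\gamma\log\log n/\log\log\log n$ is below the gap $D/7$. An algorithm with that ratio would decide satisfiability in time $N^{O(\log N)}$. □

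PROOF OF THEOREM 3. For the lower bound, take $D=\lfloor(s-4)/2\rfloor$. In the satisfiable case an $s$-stage pattern contains all the pieces. By Corollary 1, the gap is at least $D/7\ge(s-5)/14>s/20$.

The algorithm is the stack method of Berman and DasGupta (2000) and Bar-Noy et al. (2001), with a multiplicative threshold as in Levin and Wajc (2021). We apply it recursively, in the spirit of Chekuri and Pál (2005). Rounding all coordinates down shows that integer positions and cuts suffice. For $s=0$ we try every piece and position. For $s\ge1$ we try both directions of cutting and keep the better result.

Fix a direction. Consider the bands $(a,b]$ with integer ends, by nondecreasing $b$. Initially the stack is empty and all available pieces are unmarked. Process each band as follows.

1. Run the algorithm for $s-1$ stages on the band and the unmarked pieces. Let $p$ be the area it returns.
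2. Let $g$ be the total *gain* of the stacked bands that meet $(a,b]$.
3. If $p>(1+1/s)g$, push the band and its pattern with gain $p-g$, and mark its pieces.

At the end, pop the stack, keeping each band that is disjoint from those already kept.

Let $\Gamma$ be the total gain of all pushed bands. The gain of a discarded band is counted in the value $g$ of some kept band, so the output has area at least $\Gamma$. A pushed band has $p\le(s+1)(p-g)$, so the marked pieces have area at most $(s+1)\Gamma$.

Consider a band $I$ of an optimal pattern in this direction. Let $\Gamma_I$ be the total gain of the pushed bands whose end $b$ lies in $I$. Whether or not $I$ was pushed, its value $p$ is at most $(1+1/s)\Gamma_I$. The optimal pieces in $I$ that are never marked form a pattern that was available when $I$ was processed. By induction, their area is at most $s^2p\le s(s+1)\Gamma_I$.

The bands $I$ are disjoint, so the optimum is at most
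$$(s+1)\Gamma+s(s+1)\Gamma=(s+1)^2\Gamma.$$
For fixed $s$ and unary input, the running time is polynomial. □

## 4. Remarks.

Theorem 2 also holds when the defects are points that must avoid the interiors of the pieces. Our pieces have both sides greater than 1, so a piece overlaps a defective square exactly when its interior contains a corner of one.

The named cells give a further consequence. Given colored rectangles of equal area at fixed positions, the largest number of nonoverlapping rectangles with distinct colors cannot be approximated within any constant, unless $P=NP$. Without colors, a constant ratio is attainable (Mitchell 2021).

Our fixed rectangles are smaller than the pieces. Theorem 1 therefore does not cover the case in which all fixed rectangles are wide and all pieces are narrow, which is the one that arises inside the Kenyon–Rémila algorithm. We also leave open the exact dependence on $s$ in Theorem 3, and whether the defective sheet problem has an $O(\log\log n)$-approximation.
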